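\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{theoremnon}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}

\title{The Sample Complexity of Two-Sample Testing\\ for Gaussian Mixtures in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

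\begin{abstract}
We determine, up to polylogarithmic factors, how many samples are needed to decide whether two unknown mixtures of $k$ Gaussians in a fixed dimension $d$ are equal or $\eps$-far in $L_1$. We assume no bounds on means, variances, weights or separation. The answer depends on the covariance model. For spherical or diagonal covariances it is $\min\{k^{4/5}/\eps^{6/5},\,k^{5/6}/\eps\}+\sqrt{k}/\eps^2$ in every dimension. When the components of each mixture share one unknown covariance, it is $k^{2/3}/\eps^{4/3}+\sqrt{k}/\eps^2$. For unrestricted covariances it is $k/\eps^2$ already in the plane, so that testing is as hard as learning.
\end{abstract}

\section{Introduction}

This paper is about \emph{two-sample testing}, also called \emph{closeness testing}, for Gaussian mixtures. One can always solve this task by learning both mixtures, which takes $\tilde O(k/\eps^2)$ samples for $k$ components in a fixed dimension~\cite{ABH20}. We ask when testing is cheaper than learning. In particular, can it be done with so few samples that most components are never observed?

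Formally, $p$ and $q$ are unknown mixtures of at most $k$ Gaussians on $\R^d$. A test receives independent samples from both. With probability at least $2/3$, it must accept if $p=q$ and reject if $\|p-q\|_1\ge\eps$. The components may overlap, and their scales may differ by arbitrarily large factors.

On the line, testing is known to be cheaper. Diakonikolas, Kane and Nikishkin~\cite{DKN15} gave a general test for structured univariate densities, which handles Gaussian mixtures with $\tilde O(k^{4/5}/\eps^{6/5}+\sqrt k/\eps^2)$ samples. Since a mixture can imitate any distribution on $k$ points, $\Omega(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)$ samples are necessary~\cite{CDVV14}.

Extending this theory to several dimensions is the goal of~\cite{DKP19,DKL24}. The $L_1$ guarantees obtained there concern piecewise constant densities: identity testing of histograms, and closeness testing of histograms on a common partition or of uniform distributions on unions of boxes. To our knowledge, for Gaussian mixtures with unknown covariances and $d\ge2$, it was open whether $o(k)$ samples suffice, even for constant $\eps$.

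The one-dimensional argument relies on $p-q$ having few sign changes. In $d$ dimensions, even axis-aligned components can cross each other and create on the order of $k^d$ regions of alternating sign. Nevertheless, we show that for such components the dimension costs only logarithmic factors. Define
\begin{equation}\label{eq:rate}
s(k,\eps):=\min\left\{\frac{k^{4/5}}{\eps^{6/5}},\ \frac{k^{5/6}}{\eps}\right\}+\frac{\sqrt k}{\eps^2}.
\end{equation}

\begin{theoremnon}[Corollary~\ref{cor:diag} and Theorem~\ref{thm:lbsph}]
In every fixed dimension $d$, closeness of mixtures of $k$ Gaussians with diagonal covariances can be tested with $s(k,\eps)\log(k/\eps)^{O(d)}$ samples. Every test needs $\Omega(s(k,\eps))$ samples, even for spherical covariances.
\end{theoremnon}

The upper bound improves on~\cite{DKN15} even for $d=1$, in the range $k^{-3/8}\ll\eps\ll k^{-1/6}$. The test needs to know only its sample budget and $d$. Its false-alarm guarantee holds for every density, Gaussian mixture or not.

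\paragraph{Relation with Testing in the $\mathcal A_k$ Distance}
The $\mathcal A_k$ distance is the largest total discrepancy of $p$ and $q$ on $k$ disjoint axis-aligned boxes. Diakonikolas, Kane and Liu~\cite{DKL24} test closeness in this distance with $\tilde O(k^{6/7}/\eps^{\alpha_d})$ samples, where $\alpha_d$ is doubly exponential in $d$. They also show that the exponent $6/7$ is necessary for $d\ge2$. Hence a reduction to $\mathcal A_k$ testing cannot give the rate~\eqref{eq:rate}. Our test gets below $6/7$ by using the distances between samples as well as their order.

\subsection{Overview of the Results}

Table~\ref{tab:results} lists the sample complexity of the four standard covariance models. Most of our work goes into its middle row.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Covariances & Sample complexity & Upper bound & Lower bound\\
\midrule
tied & $k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2$ & Theorem~\ref{thm:tied} & Lemma~\ref{lem:discrete}, from \cite{CDVV14}\\
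spherical or diagonal & $s(k,\eps)$ & Corollary~\ref{cor:diag} & Theorem~\ref{thm:lbsph}\\
full, $d\ge2$ & $k/\eps^2$ & \cite{ABH20} & Theorem~\ref{thm:lbfull}\\
\bottomrule
\end{tabular}
\caption{Closeness testing of $k$-component Gaussian mixtures, up to factors $\log(k/\eps)^{O(d)}$.}
\label{tab:results}
\end{table}

\paragraph{The Sample Complexity for Tied Covariances}
A mixture is \emph{tied} if all its components have the same covariance. This matrix is unknown, may be arbitrarily ill-conditioned, and may differ between $p$ and $q$. The problem turns out to be essentially no harder than testing distributions on $k$ known points.

\begin{theoremnon}[Theorem~\ref{thm:tied}]
Closeness of tied mixtures can be tested with $(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)\log(k/\eps)^{O(d)}$ samples.
\end{theoremnon}

\paragraph{The Sample Complexity for Full Covariances}
The bound for diagonal covariances extends to components with well-conditioned correlation matrices. Some condition of this kind is necessary. If components can be thin in arbitrary directions, then testing has at most a polylogarithmic advantage over learning, for every $\eps$.

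\begin{theoremnon}[Theorem~\ref{thm:lbfull}]
For $d\ge2$, testing closeness of mixtures of $k$ arbitrary Gaussians requires $\Omega\big(k/(\eps^2\sqrt{\log k})\big)$ samples.
\end{theoremnon}

\subsection{Challenges and Techniques}

A closeness test typically divides space into cells and checks whether two points in the same cell tend to come from the same distribution. For diagonal mixtures, two obstacles stand in the way of finding good cells.

The first is cancellation. The difference $p-q$ is a sum of overlapping terms of different shapes, and its norm can be far smaller than the sum of their norms. Thus it need not be visible on the boxes that the components themselves suggest. The second is scale. There is no bound on the number of relevant side lengths, so we cannot afford to try them all.

\paragraph{Our Approach}
We first prove that the distance has a short certificate. We then show that cells built from a random sample recover enough of it.

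\paragraph{Finding Witnesses}
We show that about $k$ disjoint dyadic boxes, the \emph{witnesses}, carry an inverse polylogarithmic fraction of $\|p-q\|_1$. Each witness comes with a set of \emph{anchor positions} of substantial probability. On every axis, these positions are neither much closer to the witness nor much farther from it than its side length.

The proof merges the breakpoints of each axis along a binary tree, so that each component affects only polylogarithmically many products of nodes. Such range trees~\cite{Ben80} are also used to confine the dimension to logarithmic factors in testing~\cite{DKP19,DKL24} and in CDF estimation~\cite{CLM26}. We combine them with Smolyak's telescoping identity~\cite{Smo63}. The new ingredient is to apply this identity to averages over small, randomly placed intervals. A typical point is then explained by a box that lies near it but not too near, and so it can serve as an anchor.

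\paragraph{Building Cells from Anchors}
Around sampled coordinates we place intervals whose lengths are proportional to their distance from the sample, as in a Whitney decomposition~\cite{Whi34}. A single disjoint family then covers infinitely many scales. One sample point in an anchor position reveals the scale of a witness on all axes at once. For this reason the exponent does not grow with $d$.

\paragraph{Where the Exponents Come From}
As intuition, suppose that there are $k$ witnesses of mass $\eps/k$ and that we draw $m$ samples. A witness contributes when it receives three points: an anchor and a colliding pair. The signal is therefore $k(m\eps/k)^3$. The noise is $\sqrt{\min\{m,k\}}$, because only the neighborhoods of the $O(k)$ breakpoints produce accidental collisions at very small scales. Balancing the two gives the minimum in~\eqref{eq:rate}. The matching lower bound adapts the random rescaling and the heavy decoy bins that~\cite{DKN17} introduced for univariate histograms.

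\section{Preliminaries}

\subsection{Testing Gaussian Mixtures}

All covariance matrices are positive definite, and a covariance is \emph{spherical} if it is a multiple of the identity. Throughout, $k\ge2$ and $0<\eps\le1/2$. In the lower bounds, $k$ is larger and $\eps$ is smaller than suitable absolute constants. Hidden multiplicative constants may depend on $d$, while the constants in exponents $O(d)$ are absolute. The symbol $\log$ denotes the base-two logarithm.

\paragraph{Polynomial Mixtures}
A \emph{box} is a product of bounded intervals of the form $[a,b)$. For $t\ge1$, let $\cP_{k,t}$ be the class of densities $\sum_{a=1}^k g_a\mathbf 1_{R_a}$. Here each $R_a$ is a box, and $g_a$ is a polynomial of degree at most $t$ in each variable that is nonnegative on $R_a$. The boxes may overlap.

\paragraph{Additional Notation}
We identify densities with measures and write
\[
\mu:=(p+q)/2,\qquad \nu:=p-q,
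\]
so that $|\nu|\le2\mu$. The marginal of $\mu$ on axis $i$ is $\mu_i$. A \emph{dyadic interval} has the form $[z2^\ell,(z+1)2^\ell)$ with $z,\ell\in\mathbb Z$. A \emph{dyadic box} is a product $D=D_1\times\dots\times D_d$ of dyadic intervals. For an interval $D$ of length $|D|$ and $c>0$, let
\[
D[c]:=\{y\in\R:\dist(y,D)<c|D|\}.
\]
The average of a function $f$ over $D$ is $\avg_D f$. A Poisson process of intensity $n\mu$ is generated by drawing a $\mathrm{Poisson}(n)$ number of points, each from $p$ or $q$ according to a fair coin.

\subsection{Known Results}

We use Markov's polynomial inequality: if $g$ has degree at most $t$, then $\sup_I|g'|\le(2t^2/|I|)\sup_I|g|$ on every bounded interval $I$. We also use the following three results.

\begin{fact}[\cite{CDVV14}]\label{fact:cdvv}
Testing closeness of two distributions on $k$ points at $L_1$ distance $\eps$ requires $\Omega(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)$ samples.
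\end{fact}

\begin{fact}[{\cite[Lemma 2.5]{DKN17}}]\label{fact:sparse}
For distributions $p,q$ on a finite set of any size, $O(K^{2/3}/\eps^{4/3}+\sqrt K/\eps^2)$ samples suffice to distinguish, with probability $2/3$, the case $p=q$ from the case in which the $K$ largest values of $|p(z)-q(z)|$ sum to more than $\eps$.\footnote{A countable domain can first be hashed at random into a finite set of size much larger than $K^2/\eps$. With high probability this preserves half of the discrepancy of the $K$ elements.}
\end{fact}

\begin{fact}[\cite{ABH20}]\label{fact:learn}
A mixture of $k$ Gaussians on $\R^d$ can be learned to $L_1$ error $\eps$, with probability $0.9$, from $\tilde O(kd^2/\eps^2)$ samples.
\end{fact}

Learning both mixtures to error $\eps/5$ gives the upper bound in the last row of Table~\ref{tab:results}.

\section{Main Results and Proof Plan}

Our main upper bound is stated for polynomial mixtures. Section~\ref{sec:witness} constructs the witnesses, and Section~\ref{sec:test} turns them into a test. Sections~\ref{sec:tied} and~\ref{sec:lower} treat tied covariances and lower bounds, and can be read independently.

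\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a constant $C_d$ with the following property. For every power of two $m\ge2$, Algorithm~\ref{alg:test}, which depends only on $m$ and $d$, draws $O(m)$ samples and satisfies:
\begin{enumerate}[label=(\alph*)]
\item If $p=q$ is any density, it accepts with probability at least $0.9$.
\item If $p,q\in\cP_{k,t}$, $\|p-q\|_1\ge\eps$ and $m\ge C_d\,s(k,\eps)(t\log m)^{cd}$, it rejects with probability at least $0.9$.
\end{enumerate}
\end{theorem}

The dependence on the degree is polynomial, and Gaussians need only logarithmic degree. This gives the following consequence, in which diagonal covariances are the case $\kappa=1$.

\begin{corollary}\label{cor:diag}
Let $p,q$ be mixtures of $k$ Gaussians in which the correlation matrix of every component has smallest eigenvalue at least $1/\kappa$. Then closeness can be tested with $s(k,\eps)(\kappa\log(k/\eps))^{O(d)}$ samples.
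\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:test}. Only the case $\|p-q\|_1\ge\eps$ needs an argument. Fix a component and standardize its coordinates. Its density is proportional to $e^{-u(x)}$ for a quadratic form $0\le u(x)\le\kappa|x|^2/2$. A box $[-R,R)^d$ with $R=\Theta(\sqrt{\log m})$ contains all but $m^{-2}$ of its mass. On this box, $u\le U:=\kappa dR^2/2$.

The degree-$n$ Taylor polynomial of $e^{-u}$ has error at most $U^{n+1}/(n+1)!$ on $[0,U]$. This is at most $m^{-2}e^{-U}$ for some $n=O(\kappa\log m)$. The resulting polynomial in $x$ is positive on the box and has relative error at most $m^{-2}$. Normalizing it, and doing the same for all components, we obtain $\tilde p,\tilde q\in\cP_{k,t}$ with $t=O(\kappa\log m)$ that are within $L_1$ distance $O(m^{-2})$ of $p,q$.

Choose $m=s(k,\eps)(\kappa\log(k/\eps))^{O(d)}$ large enough for Theorem~\ref{thm:main} to apply with accuracy $\eps/2$. Then $\|\tilde p-\tilde q\|_1\ge\eps/2$, so the algorithm rejects $(\tilde p,\tilde q)$ with probability at least $0.9$. It draws $O(m)$ samples, so its rejection probability on $(p,q)$ differs by $O(1/m)$.
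\end{proof}

\section{Witnesses and Their Anchors}\label{sec:witness}

Fix $p,q\in\cP_{k,t}$ with $\|\nu\|_1\ge\eps$, and set
\[
H:=\lceil\log(4k)\rceil,\qquad J:=4t^2,\qquad \Gamma:=24dJ(H+1).
\]
This section proves the following lemma. Its objects appear only in the analysis and are not known to the test.

\begin{lemma}\label{lem:witness}
For some $\Lambda_0=(dtH)^{O(d)}$, there exist an integer $1\le N\le k\Lambda_0$, a number $\delta\ge\eps/(N\Lambda_0)$, pairwise disjoint dyadic boxes $D^1,\dots,D^N$, and pairwise disjoint Borel sets $E^1,\dots,E^N$ such that, for every $a\le N$ and every axis $i$:
\begin{enumerate}[label=(\roman*)]
\item $|\nu(D^a)|\ge\delta$ and $\mu(E^a)\ge\delta$;
\item every $x\in E^a$ satisfies $x_i\in D^a_i[\Gamma]\setminus D^a_i[1]$;
\item $\mu_i(D^a_i[1])\le\frac12\mu_i(D^a_i[\Gamma])$.
\end{enumerate}
\end{lemma}

\subsection{Trees and Probes}

The $2k$ component boxes of $p$ and $q$ have at most $4k$ endpoints on each axis. Add arbitrary points until there are $2^H+1$, and build a complete binary tree on the $2^H$ half-open intervals between consecutive points. Each node is a \emph{tree interval}, the union of the leaves below it. The root has level $0$ and the leaves have level $H$.

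Let $\Omega$ be the product of the roots, outside of which $\nu$ vanishes. For $x\in\Omega$ and a \emph{shape} $\ell\in\{0,\dots,H\}^d$, let $B_\ell(x)$ be the product over $i$ of the level-$\ell_i$ tree intervals containing $x_i$. We call these \emph{tree boxes}.

A tree box $I_1\times\dots\times I_d$ is \emph{active} if there is a component box $R$ such that, for every $i$, either $I_i$ is the root or its parent has an endpoint of $R_i$ in its interior. For fixed $R$, $i$ and level, at most four intervals qualify. Hence
\begin{equation}\label{eq:active}
\text{each shape has at most $2k\cdot4^d$ active boxes.}
\end{equation}

Split each tree interval $I$ into $J$ parts of equal length. Inside each part we will choose one dyadic interval, called a \emph{probe} of $I$. A point $x\in\Omega$ is \emph{clear} if $x_i\notin D[1]$ for every axis $i$ and every probe $D$ of a tree interval containing $x_i$ on that axis.

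\begin{lemma}\label{lem:probes}
The probes can be chosen so that the clear points have $|\nu|$-mass at least $\eps/2$, and every probe $D$ of a tree interval $I$ on axis $i$ satisfies
\[
|D|>|I|/\Gamma,\qquad I\subseteq D[\Gamma],\qquad \mu_i(D[1])\le\tfrac12\mu_i(D[\Gamma]).
\]
\end{lemma}

\begin{proof}
Fix $I$, and let $\rho$ be the power of two in $(|I|/\Gamma,\,2|I|/\Gamma]$. The \emph{candidates} are the dyadic intervals of length $\rho$ contained in a part of $I$. Each part has at least $\Gamma/(2J)-2$ of them. Let $U$ be the union of $D[1]$ over all candidates $D$. Every point of $I\cup U$ is within distance $|I|<\Gamma\rho$ of every candidate, so $I\cup U\subseteq D[\Gamma]$ for all of them.

A real number belongs to at most three of the sets $D[1]$, so $\sum_D\mu_i(D[1])\le3\mu_i(U)$. Therefore at most five candidates have $\mu_i(D[1])>\mu_i(U)/2$. Discard these. The others have the three required properties, and each part retains at least $12d(H+1)-7\ge6d(H+1)$ candidates.

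Choose the probe of each part uniformly among its remaining candidates. A fixed real number lies in $D[1]$ for some probe $D$ of $I$ with probability at most $3/(6d(H+1))$. The coordinates of a point of $\Omega$ lie in $d(H+1)$ tree intervals in total, so the point is clear with probability at least $1/2$. Integrating against $|\nu|$ shows that a suitable choice exists.
\end{proof}

Fix such a choice. A \emph{probe box} of a tree box is a product of probes of its sides. Every tree box has $J^d$ probe boxes, and they are pairwise disjoint.

\subsection{Recovering the Density from Probes}

The next lemma says that the value of $\nu$ at any point is matched, up to a polylogarithmic factor, by its average over a nearby probe box.

\begin{lemma}\label{lem:recover}
For every $x\in\Omega$ with $\nu(x)\neq0$, there are a shape $\ell$, a vector $e\in\{0,1\}^d$ with $e\le\ell$, and a probe box $D$ of $B_{\ell-e}(x)$, such that $B_\ell(x)$ is active and
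\begin{equation}\label{eq:recover}
|\nu(x)|\le(4H+4)^d\,\frac{|\nu(D)|}{\vol(D)}.
\end{equation}
\end{lemma}

\begin{proof}
We first treat one axis and then take tensor products.

\paragraph{One Axis}
Let $g$ be a polynomial of degree at most $t$ and let $I$ be a tree interval. By Markov's polynomial inequality, $g$ varies by at most $\frac12\sup_I|g|$ within each part of $I$. Considering the part where $|g|$ is largest, we get $\sup_I|g|\le2\max_D|\avg_Dg|$, with $D$ ranging over the probes of $I$. By the Hahn--Banach theorem, for every $y\in I$ there are weights $w_{I,y}(D)$ such that
\[
\sum_D|w_{I,y}(D)|\le2,\qquad g(y)=\sum_Dw_{I,y}(D)\avg_Dg\quad\text{for all such }g.
\]
Let $I$ be the level-$l$ interval containing $x_i$. Define linear functionals on functions of the $i$-th variable by
\[
A_{i,l}f:=\sum_Dw_{I,x_i}(D)\avg_Df,\qquad A_{i,-1}:=0,\qquad\Delta_{i,l}:=A_{i,l}-A_{i,l-1}.
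\]
Suppose that $f$ is a polynomial of degree at most $t$ times the indicator of a side $R_i$ of a component box. If no endpoint of $R_i$ is interior to $I$, then $f$ is a polynomial on $I$, and $A_{i,l}f=f(x_i)$. This always holds for $l=H$, so $\sum_{l=0}^H\Delta_{i,l}f=f(x_i)$. It also shows that $\Delta_{i,l}f=0$ when $l\ge1$ and no endpoint of $R_i$ is interior to the parent of $I$.

\paragraph{All Axes}
Expanding the polynomials into monomials writes each component of $\nu$ as a linear combination of tensor products of such functions $f$. With $\Delta_\ell:=\bigotimes_i\Delta_{i,\ell_i}$, we obtain
\[
\nu(x)=\sum_{\ell\in\{0,\dots,H\}^d}\Delta_\ell\nu,
\]
and $\Delta_\ell\nu=0$ unless $B_\ell(x)$ is active. So some $\ell$ with $B_\ell(x)$ active has $|\Delta_\ell\nu|\ge|\nu(x)|/(H+1)^d$. Finally, $\Delta_\ell\nu$ is a linear combination of averages of $\nu$ over probe boxes of the boxes $B_{\ell-e}(x)$, with total absolute weight at most $4^d$. One of these averages satisfies~\eqref{eq:recover}.
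\end{proof}

\subsection{Proof of Lemma~\ref{lem:witness}}

Order the finitely many triples $(\ell,e,D)$. Assign each clear point $x$ with $\nu(x)\ne0$ to the first triple that satisfies the conclusion of Lemma~\ref{lem:recover}. By Lemma~\ref{lem:probes}, some pair $(\ell,e)$ receives points of total $|\nu|$-mass at least
\[
\eps':=\frac{\eps}{2(2H+2)^d}.
\]
Fix this pair, and let $E_D$ be the set of points assigned to $(\ell,e,D)$. These sets are Borel and pairwise disjoint. The boxes $D$ that occur are probe boxes of tree boxes of one shape, so they are pairwise disjoint too. By~\eqref{eq:active}, there are at most $K:=2k(4J)^d$ of them. Properties (ii) and (iii) follow from Lemma~\ref{lem:probes} and from the definition of a clear point.

The set $E_D$ lies in a tree box of volume at most $\Gamma^d\vol(D)$. Integrating~\eqref{eq:recover} over $E_D$, and using $|\nu|\le2\mu$, gives
\[
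\min\{|\nu(D)|,\ \mu(E_D)\}\ge\frac{|\nu|(E_D)}{(4H+4)^d\,\Gamma^d}.
\]
Sort the numbers $|\nu|(E_D)$ in decreasing order. Since $\sum_{N\le K}1/N\le1+\ln K$, for some $N\le K$ the $N$-th number is at least $\eps'/(N(1+\ln K))$. Keep the first $N$ boxes and their sets, and put
\[
\delta:=\frac{\eps'}{N(1+\ln K)(4H+4)^d\,\Gamma^d}.
\]
This gives (i) and the stated bounds on $N$ and $\delta$.\qed

\section{From Witnesses to a Test}\label{sec:test}

\subsection{The Collision Statistic}

Draw independent Poisson processes of intensities $mp$ and $mq$, and label their points $+1$ and $-1$, respectively. Let $\cF$ be a countable family of disjoint cells. Let $V(\cF)$ be the number of ordered pairs of distinct points that lie in a common cell, and let $Z(\cF)$ be the sum, over these pairs, of the product of the two labels. This is the $\ell_2$ statistic of~\cite{CDVV14}, which we normalize by $\sq{}rt{V}$.

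Define the \emph{signal} and the \emph{noise} of $\cF$ by
\[
\mathrm{sig}(\cF):=\sum_{B\in\cF}\nu(B)^2,\qquad \mathrm{noi}(\cF):=\sum_{B\in\cF}\mu(B)^2.
\]
The following standard calculation is carried out in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:collision}
Fix $\cF$ and $\lambda\ge1$. If $p=q$, then $\Prob(Z>\lambda\sqrt V)\le2/\lambda^2$. If $m\cdot\mathrm{sig}(\cF)\ge200\lambda\sqrt{\mathrm{noi}(\cF)}>0$, then $\Prob(Z>\lambda\sqrt V)\ge3/4$.
\end{lemma}

\subsection{Building the Cells}

Write $m=2^h$ and $M:=m^3$. For a finite set $S\subset\R$ and $j\in\{0,\dots,3h-1\}$, let
\begin{align*}
\cW_j(S)&:=\{D\text{ dyadic}:\ 2^j|D|\le\dist(D,S)<2^{j+1}|D|\},\\
\cW^*_j(S)&:=\{D\in\cW_j(S):\ |S\cap D[M]|=1\}.
\end{align*}
Both families are empty if $S$ is empty. The members of $\cW_j(S)$ are pairwise disjoint. Otherwise two of them would be nested, $D\subsetneq D'$, and then $\dist(D,S)\ge\dist(D',S)\ge2^j|D'|\ge2^{j+1}|D|$, a contradiction. Moreover,
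\begin{equation}\label{eq:member}
D\in\cW_j(S)\text{ for some }j\quad\Longleftrightarrow\quad S\cap D[1]=\emptyset\ \text{ and }\ S\cap D[M]\ne\emptyset.
\end{equation}

Algorithm~\ref{alg:test} uses two kinds of anchors. Each axis has its own anchors at every dyadic sampling rate; these locate intervals whose surroundings have large marginal mass. One more set of anchors, marked $*$, is shared by all axes and locates the remaining intervals. The algorithm also deletes cells hit by an auxiliary sample, a variant of the flattening method of~\cite{DK16}. Its constants are
\[
c_0:=5^{-d}/15,\qquad T:=\lceil64/c_0^2\rceil,\qquad \lambda:=\sqrt{40\,T\,(h+2)^d(3h)^d(h+1)}.
\]

\begin{algorithm}[ht]
\caption{\textsc{Anchored Collision Test}}\label{alg:test}
\begin{algorithmic}[1]
\Require Sample access to $p$ and $q$; a budget $m=2^h$
\For{$T$ independent trials}
  \State For each axis $i$ and $l\in\{0,\dots,h\}$, draw a Poisson process $S_{i,l}$ of intensity $2^l\mu_i$
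  \State Draw a Poisson process $\Pi$ of intensity $m\mu$; let $S_{i,*}$ be its projection on axis $i$
  \State For each $r\in\{0,\dots,h\}$, draw a Poisson process $Q_r$ of intensity $2^r\mu$
  \State Draw labeled Poisson processes of intensities $mp$ and $mq$
  \ForAll{$\tau\in\{0,\dots,h,*\}^d$, $j\in\{0,\dots,3h-1\}^d$, $r\in\{0,\dots,h\}$}
    \State On axis $i$, use $\cW^*_{j_i}(S_{i,*})$ if $\tau_i=*$, and $\cW_{j_i}(S_{i,\tau_i})$ otherwise
    \State $\cF_{\tau,j,r}\gets$ the products of these intervals that contain no point of $Q_r$
    \State \textbf{if} $Z(\cF_{\tau,j,r})>\lambda\sqrt{V(\cF_{\tau,j,r})}$ \textbf{then reject}
  \EndFor
\EndFor
\State \textbf{accept}
\end{algorithmic}
\end{algorithm}

All processes are drawn independently, and the expected total number of samples is $O(m)$. If the total would exceed $100$ times its mean, the algorithm stops and accepts. This has probability at most $0.01$.

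The families are infinite, but only cells containing a labeled point must be found. If $y\in D\in\cW_j(S)$, then $2^j|D|\le\dist(y,S)\le3\cdot2^j|D|$. This leaves at most two possibilities for $D$.

\subsection{Bounding the Noise}

\begin{lemma}\label{lem:noise}
Let $p,q\in\cP_{k,t}$ and $m\ge8t^2$. Then $\E\,\mathrm{noi}(\cF_{\tau,j,r})\le2^{-r}$ for all $\tau,j,r$. If $\tau_i=*$ for some $i$, then also $\E\,\mathrm{noi}(\cF_{\tau,j,r})\le25\min\{k,m\}/m^2$.
\end{lemma}

\begin{proof}
Given the anchors, a product cell $B$ avoids $Q_r$ with probability $e^{-2^r\mu(B)}$. The first claim follows from $\sum_B\mu(B)^2e^{-2^r\mu(B)}\le2^{-r}\sum_B\mu(B)$.

Now let $\tau_i=*$. Grouping the cells by their $i$-th side bounds the noise by $\sum_D\mu_i(D)^2$, where $D$ ranges over $\cW^*_{j_i}(S_{i,*})$. Each such $D$ lies in a \emph{gap} $G$, meaning a connected component of $\R\setminus S_{i,*}$. The intervals in $G$ contribute at most $\mu_i(G)^2$.

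The mass of the gap $G(y)$ containing a fixed point $y$ is stochastically dominated by the sum of two independent exponential variables of rate $m$. Its mean is thus at most $2/m$, and its second moment is at most $6/m^2$. In particular,
\[
\E\sum_G\mu_i(G)^2=\int\E\,\mu_i(G(y))\,d\mu_i(y)\le\frac2m.
\]
It remains to prove the bound $25k/m^2$. The gaps containing one of the at most $4k$ component endpoints contribute at most $24k/m^2$ in expectation.

Any other gap $G$ of positive mass is bounded, and on it $\mu_i$ has a polynomial density $g\ge0$ of degree at most $t$. By Markov's polynomial inequality, $g\ge\frac12\sup_Gg$ on a subinterval of length $|G|/(4t^2)$. Hence $\sup_Gg\le8t^2/|G|$. For $D\subseteq G$ in our family, at most one endpoint of $G$ lies in $D[M]$, so $|G|\ge M|D|$. Therefore $\mu_i(D)\le8t^2/M\le m^{-2}$. Since the intervals $D$ are disjoint, all these gaps together contribute at most $m^{-2}$.
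\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The cells are independent of the labeled points. If $p=q$, Lemma~\ref{lem:collision} and a union bound over the $\lambda^2/40$ checks bound the rejection probability by $1/20$. This proves (a).

For (b), we write $\Lambda$ for a factor of the form $O\big((t\log m)^{O(d)}\big)$, which may change from one occurrence to the next. Its hidden constants do not depend on $c$ or $C_d$. Taking $c$ and $C_d$ large, we may therefore assume that $m\ge\Lambda\,s(k,\eps)$ wherever needed. In particular, $H=O(\log m)$ and $m\ge\max\{8t^2,\Gamma\}$. We show that each trial rejects with probability at least $3c_0^2/64$. The probability of accepting is then at most $e^{-3}+0.01<0.1$.

\paragraph{Assigning Types}
Take the witnesses of Lemma~\ref{lem:witness}. The \emph{type} $\tau$ of a witness $D^a$ is defined as follows. Put $v_i:=\mu_i(D^a_i[M])$. If $v_i<1/m$, let $\tau_i=*$. Otherwise, let $\tau_i\in\{0,\dots,h\}$ satisfy $1\le2^{\tau_i}v_i<2$. Keep only the witnesses of the most common type $\tau$, and again call their number $N$. There are $(h+2)^d$ types, so
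\begin{equation}\label{eq:size}
N\le k\Lambda,\qquad N\delta\ge\eps/\Lambda.
\end{equation}
If $\tau_i\ne*$, property (iii) gives $\mu_i(D_i^a[1])\le v_i/2$. By~\eqref{eq:member}, the interval $D^a_i$ belongs to some $\cW_{j_i}(S_{i,\tau_i})$ with probability at least
\begin{equation}\label{eq:fifth}
e^{-2^{\tau_i}v_i/2}-e^{-2^{\tau_i}v_i}\ge1/5.
\end{equation}
These events are independent across axes. For a given $r$, say that a witness is \emph{found} if it is a cell of $\cF_{\tau,j,r}$ for some $j$.

\paragraph{Case 1: No Starred Axis}
Let $r:=\lfloor\log\min\{N,m\}\rfloor$. At least half of the witnesses have mass at most $2/N$, and each of those avoids $Q_r$ with probability at least $e^{-2}$. Let $Y$ be the number of witnesses found, and put $y:=N$. By~\eqref{eq:fifth}, $\E Y\ge c_0y$. Also $\E Y^2\le y^2$.

\paragraph{Case 2: Some Starred Axis}
Let $r:=0$, and let $d'\ge1$ be the number of starred axes. For a witness $D^a$, consider
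\[
U^a:=\bigcup_{i:\,\tau_i=*}\{x\in\R^d:x_i\in D^a_i[M]\}.
\]
We have $\mu(U^a)<d'/m$, and $E^a\subseteq U^a$ by (ii). The event that $\Pi$ has exactly one point in $U^a$, and that this point lies in $E^a$, has probability
\[
m\mu(E^a)\,e^{-m\mu(U^a)}\ge e^{-d'}m\mu(E^a).
\]
On this event, (ii) and~\eqref{eq:member} show that $D_i^a$ belongs to some $\cW^*_{j_i}(S_{i,*})$ for every starred axis $i$ simultaneously. The other axes succeed independently by~\eqref{eq:fifth}, and $D^a$ avoids $Q_0$ with probability at least $1/e$.

Let $Y$ count the witnesses that are found and whose set $E^a$ contains a point of $\Pi$. Put $y:=m\sum_a\mu(E^a)$, so that $y\ge mN\delta\ge1$. We have shown that $\E Y\ge c_0y$. The sets $E^a$ are disjoint, so $Y$ is at most $|\Pi\cap\bigcup_aE^a|$, which is Poisson with mean $y$. Hence $\E Y^2\le y^2+y\le2y^2$.

\paragraph{Comparing Signal and Noise}
In both cases, the Paley--Zygmund inequality gives $Y\ge c_0y/2$ with probability at least $c_0^2/8$. Then one of the $(3h)^d$ families $\cF_{\tau,j,r}$ has at least $y/\Lambda$ witnesses among its cells, and its signal is at least $y\delta^2/\Lambda$. Except with probability $c_0^2/16$, the total noise of these families is at most $16/c_0^2$ times its mean.

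Combining this with Lemma~\ref{lem:noise} and~\eqref{eq:size}, we see that with probability at least $c_0^2/16$ some family $\cF$ satisfies
\begin{align*}
\text{Case 1:}\quad&\mathrm{sig}(\cF)\ge\frac{\eps^2}{\Lambda N},&&\mathrm{noi}(\cF)\le\frac{\Lambda}{\min\{N,m\}};\\
\text{Case 2:}\quad&\mathrm{sig}(\cF)\ge\frac{m\eps^3}{\Lambda k^2},&&\mathrm{noi}(\cF)\le\frac{\Lambda\min\{k,m\}}{m^2}.
\end{align*}
It remains to verify the condition of Lemma~\ref{lem:collision}, in which $\lambda\le\Lambda$.

In Case 1, it suffices that $m\eps^2\sqrt{\min\{N,m\}}\ge\Lambda N$. As $N\le k\Lambda$, this holds when $m\ge\Lambda\sqrt k/\eps^2$ and $m\ge\Lambda k^{2/3}/\eps^{4/3}$. Both follow from $m\ge\Lambda s(k,\eps)$. Indeed, $k^{2/3}/\eps^{4/3}$ is at most $\sqrt k/\eps^2$ when $\eps\le k^{-1/4}$, and otherwise it is at most both terms of the minimum in~\eqref{eq:rate}.

In Case 2, it suffices that $m^3\eps^3\ge\Lambda k^2\sqrt{\min\{k,m\}}$. This holds if $m\ge\Lambda k^{4/5}/\eps^{6/5}$, and it also holds if $m\ge\Lambda k^{5/6}/\eps$.

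Thus, given such a family, the trial rejects with probability at least $3/4$.\qed

\section{Testing Mixtures with Tied Covariances}\label{sec:tied}

For a tied mixture, a few pairs of points reveal the scale of all components at once. We enumerate covariance estimates built from sample differences, as in the compression schemes of~\cite{ABH20}, and test on the corresponding grids. The point that needs care is that the two covariances may be incomparable, so that no small grid resolves both densities.

\begin{theorem}\label{thm:tied}
Suppose that $p$ and $q$ are mixtures of $k$ Gaussians with unknown covariances $\Sigma_p$ and $\Sigma_q$, respectively. Closeness can be tested with $(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)\log(k/\eps)^{O(d)}$ samples.
\end{theorem}

\begin{proof}
We first show that one of two grids sees the distance, and then find these grids.

\paragraph{One of Two Grids Suffices}
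Suppose that $\|\nu\|_1\ge\eps$. Fix a real Schwartz function $\psi$ on $\R^d$ whose Fourier transform equals one on the unit ball. Put $b:=\|\psi\|_1$ and $\psi_R(x):=R^d\psi(Rx)$ for $R\ge1$.

Let $\gamma$ be the standard Gaussian density. The Fourier transform of $\psi_R*\gamma-\gamma$ is $(\hat\psi(\xi/R)-1)e^{-|\xi|^2/2}$. It vanishes for $|\xi|\le R$, so it and its derivatives up to order $d$ have $L_2$ norm $O(e^{-R^2/4})$. Plancherel's theorem and Cauchy--Schwarz with the weight $(1+|x|)^d$ give
\[
\zeta:=\|\psi_R*\gamma-\gamma\|_1=O(e^{-R^2/4}).
\]
Choose $R=\Theta(\sqrt{\log(1/\eps)})$ so that $2(1+b)\zeta\le\eps/2$.

Let $L_p$ denote convolution with the image of the signed measure $\psi_R$ under $\Sigma_p^{1/2}$, and define $L_q$ in the same way. These operators commute and have norm at most $b$ on $L_1$. By linearity, $\|p-L_pp\|_1\le\zeta$ and $\|q-L_qq\|_1\le\zeta$. In the identity
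\[
\nu=(I-L_p)(I-L_q)\nu+L_q\nu+(I-L_q)L_p\nu,
\]
the first term on the right therefore has norm at most $2(1+b)\zeta\le\|\nu\|_1/2$. It follows that $L_p\nu$ or $L_q\nu$ has norm at least $\|\nu\|_1/(4+2b)$. By symmetry, assume it is $L_p\nu$.

Consider a partition into cells $C$ of diameter at most $\beta$ in the norm $|\Sigma_p^{-1/2}\cdot|$. Moving the mass of each cell to one of its points gives
\[
\|L_p\nu\|_1\le b\sum_C|\nu(C)|+\beta R\,\|\nabla\psi\|_1\|\nu\|_1.
\]
If $\beta$ is a small enough constant multiple of $1/R$, then $\sum_C|\nu(C)|\ge c_1\eps$ for a constant $c_1>0$. Since $\nu(\R^d)=0$, the positive values $\nu(C)$ sum to at least $c_1\eps/2$.

Suppose also that each cell has volume $\Omega(\beta^d)$ after applying $\Sigma_p^{-1/2}$. In these coordinates, $k$ balls of radius $O(R)$ contain all but $c_1\eps/4$ of the mass of $p$. They meet at most $K=O(kR^{2d})$ cells. The other cells have total positive discrepancy at most $c_1\eps/4$. Hence these $K$ cells have total discrepancy at least $c_1\eps/4$.

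\paragraph{Finding the Grids}
Draw $d$ groups of $n=O(\sqrt k)$ points from $p$. Within a group, all points come from different components with probability at most $e^{-n(n-1)/(2k)}$, since uniform weights maximize this probability. So with probability $0.99$, each group contains two points from a common component.

Given the component labels, the $d$ differences of such pairs are independent $\cN(0,2\Sigma_p)$ vectors. Let $A$ have them as columns. With probability $0.99$, all singular values of $\Sigma_p^{-1/2}A$ are $\Theta(1)$. For a small constant $c_2>0$, the cells
\[
(c_2/R)\,A\big(z+[0,1)^d\big),\qquad z\in\mathbb Z^d,
\]
then meet the diameter and volume requirements.

The test forms this grid for every invertible matrix obtained by choosing one pair from each group, and does the same for $q$. This gives $O(k^d)$ grids. Using fresh samples, shared among the grids, it applies Fact~\ref{fact:sparse} to each grid with parameters $K$ and $c_1\eps/5$, and takes the majority of $O(\log k)$ repetitions. It rejects if any majority rejects. A union bound proves correctness, and the number of samples is $O\big((K^{2/3}/\eps^{4/3}+\sqrt K/\eps^2)\log k\big)$.
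\end{proof}

\section{Lower Bounds}\label{sec:lower}

We begin with the bound that all four models inherit from the discrete problem.

\begin{lemma}\label{lem:discrete}
Closeness testing requires $\Omega(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)$ samples even if all covariances equal $I$.
\end{lemma}

\begin{proof}
Replace a sample $a\in\{1,\dots,k\}$ by a draw from $\cN(10a\,e_1,I)$. Rounding to the nearest mean returns $a$ with probability at least $3/4$, so this map reduces $L_1$ distances by a factor of at most two. Apply Fact~\ref{fact:cdvv}.
\end{proof}

\subsection{Spherical Covariances}

Following~\cite{DKN17}, we rescale components at random so that two samples from one location reveal almost nothing. Heavier locations, on which $p$ and $q$ agree, hide the information in three or more samples.

\begin{theorem}\label{thm:lbsph}
For every $d\ge1$, testing closeness of mixtures of $k$ spherical Gaussians requires $\Omega(s(k,\eps))$ samples.
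\end{theorem}

\begin{proof}
The term $\sqrt k/\eps^2$ follows from Lemma~\ref{lem:discrete}. Put $n:=\lfloor(k-1)/2\rfloor$ and $m:=c'\min\{n^{4/5}/\eps^{6/5},\,n^{5/6}/\eps\}$ for a small constant $c'>0$. We rule out tests with $m/2$ samples from each distribution.

\paragraph{The Instances}
Let $g_+:=\cN(0,I)$, $g_-:=\cN(10e_1,I)$ and $g_0:=(g_++g_-)/2$. There are $n$ independent \emph{slots}. Each slot draws a map $\Phi(x)=u+e^{-\sigma}Ox$. Here $u$ is uniform on the unit cube, $\sigma$ is uniform on $[A,2A]$, and $O$ is a uniformly random orthogonal matrix, all independent. We will let $A\to\infty$. Write $\Phi g$ for the image of a measure $g$.

We build two measures, each starting from one unit of $\cN(0,I)$. A slot is \emph{heavy} with probability $\theta:=\min\{m,n\}/(100n)$, in which case it adds $\Phi g_0/m$ to both. Otherwise it is \emph{light} and has weight $w:=4\eps/n$. Under the null, a light slot adds $w\,\Phi g_0$ to both measures. Under the alternative, it adds $w\,\Phi g_+$ to the first and $w\,\Phi g_-$ to the second.

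The two measures have the same total mass $W\ge1$. Dividing by $W$ gives spherical mixtures $p,q$ with at most $k$ components, which are equal under the null. With probability at least $0.98$, at most $\min\{m,n\}/2$ slots are heavy. Then $W\le3.5$, and at least $n/2$ slots are light. As $A\to\infty$, the slots concentrate at distinct points. Since $\|g_+-g_-\|_1>1.99$, for large $A$ the alternative satisfies $\|p-q\|_1\ge3.9\eps/3.5>\eps$ with probability at least $0.97$.

We reveal Poisson processes of intensities $mWp$ and $mWq$, together with the slot of every point. Each process has at least $m/2$ points with probability $0.99$, so any test with $m/2$ samples can be run on this observation. A correct test would distinguish the two hypotheses with advantage at least $1/3-0.07$. It thus suffices to show that their total variation distance is at most $0.1$.

\paragraph{Slots with at Most Two Points}
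The number of points in a slot is Poisson, with mean $2$ if the slot is heavy and mean $2\beta$ if it is light, where $\beta:=mw\le1$. Let $G^0_r$ and $G^1_r$ be the laws of the labeled points of a light slot under the two hypotheses, given that there are $r$ points. A heavy slot has conditional law $G_r^0$. In all cases the labels are independent fair signs.

For fixed $x\ne x'$, the pair $(\Phi x,\Phi x')$ is determined by its first point, its negative log-distance and its direction, namely
\[
\Big(u+e^{-\sigma}Ox,\quad\sigma-\ln|x-x'|,\quad O\,\frac{x-x'}{|x-x'|}\Big).
\]
The first entry shifts $u$ by at most $e^{-A}|x|$. The second shifts a uniform variable on an interval of length $A$ by a constant. The third is uniform on the sphere. So the triple is within $o(1)$ in total variation of a law that does not depend on $x,x'$. By dominated convergence, $\|G^1_2-G^0_2\|_1\to0$ as $A\to\infty$. The same follows for $r\le1$.

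\paragraph{Slots with at Least Three Points}
Since $g_\pm\le2g_0$, we have $G^1_r\le2^rG^0_r$. Let $P^0,P^1$ be the laws of the observation from one slot, and let $\pi_z(r):=e^{-z}z^r/r!$. On configurations with $r$ points,
\[
|P^1-P^0|\le\pi_{2\beta}(r)\,2^rG_r^0,\qquad P^0\ge\theta\,\pi_2(r)\,G^0_r.
\]
Their contribution to the squared Hellinger distance $\int(\sqrt{dP^1}-\sqrt{dP^0})^2$, summed over $r\ge3$, is therefore at most
\[
\sum_{r\ge3}\frac{4^r\pi_{2\beta}(r)^2}{\theta\,\pi_2(r)}\le\frac{e^2}{\theta}\sum_{r\ge3}\frac{(8\beta^2)^r}{r!}\le\frac{e^{10}\beta^6}{\theta}.
\]
Squared Hellinger distance is subadditive over the independent slots. For the whole observation it is at most
\[
o(1)+\frac{e^{10}n\beta^6}{\theta}=o(1)+O\!\left(\frac{m^6\eps^6}{n^4\min\{m,n\}}\right).
\]
This is below $0.01$ for small $c'$ and large $A$, so the total variation distance is at most $0.1$.
\end{proof}

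\subsection{Full Covariances}

We now use components of thickness about $1/k$ in random directions. Two independent collections of them are nearly disjoint. However, each collection produces samples that are hard to tell from those of one fixed density. We prove this by a conditional form of the second-moment method~\cite{IS03}.

\begin{theorem}\label{thm:lbfull}
For every $d\ge2$, testing closeness of mixtures of $k$ arbitrary Gaussians requires $\Omega\big(k/(\eps^2\sqrt{\log k})\big)$ samples.
\end{theorem}

\begin{proof}
Let $n:=k-1$ and $\eta:=1/(1000n)$. Write $\gamma$ and $\varphi$ for the standard Gaussian densities on $\R^d$ and $\R$.

\paragraph{The Instances}
Draw $a=(\theta,r)$ uniformly from $[0,\pi)\times[-1,1]$. Put $u:=(\cos\theta,\sin\theta,0,\dots,0)$ and
\[
f_a:=\cN\Big(\sqrt{1-\eta^2}\,ru,\ I-(1-\eta^2)uu^\top\Big).
\]
This is the conditional law of $X\sim\gamma$ given $R_\theta=r$, where $R_\theta:=\sqrt{1-\eta^2}\,u^\top X+\eta\xi$ and $\xi$ is an independent standard normal variable. The variable $R_\theta$ is standard normal, and the uniform density on $[-1,1]$ is at most $3\varphi$. Hence $g:=\E f_a$ satisfies $g\le3\gamma$.

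Let $F$ be the average of $n$ independent copies of $f_a$, and define
\[
p_F:=(1-\eps)\gamma+\eps F,\qquad\bar p:=(1-\eps)\gamma+\eps g\ge\gamma/2.
\]
Under the null, take $p=q=p_F$. Under the alternative, take $p=p_F$ and $q=p_{F'}$ for an independent copy $F'$ of $F$.

For each component of $F$, take the slab of half-width $2\eta$ around its mean, orthogonal to its direction $u$. Let $S$ be the union of these slabs. Then $F(S)\ge0.95$, while
\[
\E[F'(S)\mid F]=g(S)\le3n\cdot4\eta\,\varphi(0)<0.005.
\]
So with probability at least $0.98$ we have $F'(S)\le0.45$, and consequently $\|p_F-p_{F'}\|_1\ge\eps$.

\paragraph{The Overlap of Two Components}
For $a=(\theta,r)$ and $b=(\theta',r')$, let $W(a,b):=\int f_af_b/\gamma$. By Bayes' rule, this is the joint density at $(r,r')$ of $R_\theta$ and $R_{\theta'}$, formed with independent noises, divided by $\varphi(r)\varphi(r')$. Their correlation is $\rho=(1-\eta^2)\cos(\theta-\theta')$. Thus
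\[
W(a,b)=\frac{\varphi\big((r'-\rho r)/\sigma\big)}{\sigma\,\varphi(r')},\qquad\sigma:=\sqrt{1-\rho^2}\ge\max\{\eta,|\sin(\theta-\theta')|\}.
\]
Since $|r'|\le1$, we have $W\le2/\sigma$, and the average of $W$ over $r'$ is at most $3$. Moreover, $\E_{\theta'}[1/\sigma]\le\int_0^1dv/\max\{\eta,v\}=1+\ln(1/\eta)$. For every $a$, we conclude that
\[
W(a,b)\le2/\eta,\qquad\E_bW(a,b)\le3,\qquad\E_bW(a,b)^2\le6(1+\ln(1/\eta)).
\]
Use the inner product $\langle f,f'\rangle:=\int ff'/\bar p$, and put $K(a,b):=\langle f_a-g,f_b-g\rangle$. Since $0\le\langle f_a,f_b\rangle\le2W(a,b)$, we have $|K|\le2W+12$. So for an absolute constant $C$ and every $a$,
\begin{equation}\label{eq:kernel}
|K(a,b)|\le Cn,\qquad\E_bK(a,b)=0,\qquad\E_bK(a,b)^2\le C\log n.
\end{equation}

\paragraph{The Second Moment}
Suppose that $z:=m\eps^2\le c'n/\sqrt{\log n}$ for a small constant $c'>0$. Define
\[
\Psi(F'):=\E_a\exp\Big(\frac zn\langle f_a-g,F'-g\rangle\Big),
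\]
which is at least one by Jensen's inequality. By~\eqref{eq:kernel} and the bound $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E\,\Psi(F')=\E_a\Big(\E_be^{zK(a,b)/n^2}\Big)^n\le\exp\Big(\frac{Cz^2\log n}{n^3}\Big)\le1+\frac{10^{-6}}{n}.
\]
By Markov's inequality applied to $\Psi-1$, the event $\mathcal G:=\{\Psi\le1+10^{-3}/n\}$ has probability at least $0.999$.

Let $Q$ be the law of $m$ samples from $p_F$, with $F$ drawn conditionally on $\mathcal G$. Then
\begin{align*}
1+\chi^2(Q\,\|\,\bar p^{\otimes m})
&=\E\Big[\big(1+\eps^2\langle F-g,F'-g\rangle\big)^m\ \Big|\ F,F'\in\mathcal G\Big]\\
&\le\frac{\E\big[\mathbf 1_{\mathcal G}(F')\,e^{z\langle F-g,F'-g\rangle}\big]}{\Prob(\mathcal G)^2}
=\frac{\E\big[\mathbf 1_{\mathcal G}(F')\,\Psi(F')^n\big]}{\Prob(\mathcal G)^2}
\le\frac{e^{0.001}}{0.999}<1.003.
\end{align*}
Total variation distance is at most $\frac12\sqrt{\chi^2}$, and removing the conditioning adds at most $0.001$. Hence $m$ samples from a random $p_F$ are within $0.03$ of $\bar p^{\otimes m}$.

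Now consider a test with $m/2$ samples from each distribution. Its observation is within $0.03$ of $\bar p^{\otimes m}$ under the null, and within $0.06$ under the alternative. Its acceptance probabilities thus differ by at most $0.09$. Correctness requires a difference of at least $1/3-0.02$, a contradiction.
\end{proof}

\section{Open Problems}

Two questions remain.

\paragraph{Dependence on the Condition Number}
Corollary~\ref{cor:diag} gives the rate $s(k,\eps)$ for polylogarithmic condition numbers. The covariances in Theorem~\ref{thm:lbfull} have condition number $\Theta(k^2)$. We do not know the sample complexity between these two regimes.

\paragraph{Dependence on the Dimension}
Our bounds match up to $\log(k/\eps)^{O(d)}$ and constants that depend on $d$. For histograms, a power of the logarithm that grows with $d$ is unavoidable~\cite{DKP19}. It would be interesting to know whether the same holds for diagonal Gaussian mixtures, and whether it separates them from spherical ones.

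\appendix
\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
Suppose that $p=q$, and condition on the unlabeled points. The labels are then independent fair signs, so $Z$ has mean zero and variance $2V$. If $V=0$ then $Z=0$. Otherwise, Chebyshev's inequality gives the first claim.

For the second claim, let $X_B$ and $Y_B$ count the points of the two labels in a cell $B$. Put $a_B:=2m\mu(B)$ and $b_B:=m\nu(B)$. The cell contributes
\[
Z_B=X_B(X_B-1)+Y_B(Y_B-1)-2X_BY_B,\qquad V_B=(X_B+Y_B)(X_B+Y_B-1),
\]
independently of the other cells. The factorial moments of the Poisson distribution give
\[
\E Z_B=b_B^2,\qquad\operatorname{Var}Z_B=2a_B^2+4a_Bb_B^2,\qquad\E V_B=a_B^2.
\]
Let $S:=\sum_Bb_B^2$ and $U:=(\sum_Ba_B^2)^{1/2}$. The hypothesis says that $S\ge100\lambda U>0$. Since $a_B\le U$, we have $\operatorname{Var}Z\le2U^2+4US$. Therefore
\[
\Prob(Z<S/2)\le\frac{8U^2+16US}{S^2}<0.17,\qquad\Prob(V>16U^2)\le\frac1{16}.
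\]
With probability at least $3/4$ neither event occurs, and then $Z\ge50\lambda U>\lambda\sqrt V$.
\end{proof}

\end{document}
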